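# A 3/2 BARRIER FOR BOUNDED CONFIGURATIONS IN THE MIXED GENERAL ROUTING POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract**

Facets of the Mixed General Routing polyhedron are usually found on a small configuration graph and then lifted. We study the best lower bound that this method can give. We construct planar directed instances with $n$ vertices, two required components and optimal cost $3n$ on which all the inequalities obtained by shrinking the graph to at most $r$ nodes give, together, a bound of at most $2n+r$. Thus, shrinking to $o(n)$ nodes leaves a ratio that tends to $3/2$.

We then show that, as $r$ grows, $3/2$ is the exact limit of the worst-case ratio for directed instances in two cases: when there are two required components, and when there is any fixed number $p\ge 2$ of them and the required arcs are balanced at every vertex. For arbitrary directed instances with fixed $p\ge2$, the limit lies between $3/2$ and $5/2$. Finally, the lower bound is extended to the Asymmetric Traveling Salesman Problem for $r=o(\sqrt n)$.

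**Key Words:** Polyhedral Combinatorics, Arc Routing, General Routing Problem, Rural Postman Problem, Configuration Inequalities, Local Cuts, Integrality Gap.

## 1 Introduction

Exact algorithms for Arc Routing Problems rely on linear relaxations, and much of the work in the area consists of finding inequalities that strengthen them. Many single-vehicle problems are contained in the Mixed General Routing Problem (MGRP). Its input is a strongly connected mixed graph with nonnegative costs, in which some links and vertices are marked as required. A cheapest closed walk serving all of them is sought.

The polyhedron of the MGRP was introduced by Corberán, Romero & Sanchis (2003), cited below as CRS. Their method has three steps: divide the vertices into classes, find a facet on the *configuration graph* obtained by shrinking the classes, and lift it to the original graph. In this way they treat the connectivity, balanced-set, R-odd cut, Path-Bridge (PB) and PB$_{02}$ inequalities. They also transfer the facets of the Graphical Asymmetric TSP (GATSP) of Chopra & Rinaldi (1996). The same method later produced the Honeycomb inequalities for the MGRP (Corberán, Mejía & Sanchis, 2005) and the Zigzag inequalities (Corberán, Plana & Sanchis, 2006).

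In this paper we ask how far the method can go. Suppose that *every* inequality of *every* shrunk graph with at most $r$ nodes is available. How small is then the worst-case ratio between the optimal cost and the bound?

The closest results known to us concern particular families of inequalities for the TSP. Goemans (1995) compared the main families for the symmetric problem by their worst-case effect on the bound. Charikar, Goemans & Karloff (2006) proved that the worst-case ratio of the connectivity relaxation of the asymmetric problem is at least 2. Their instances say nothing about the full system of CRS, which contains the facets of the GATSP and is therefore exact on them. The idea of using all the inequalities of a small shrunk graph is due to Applegate, Bixby, Chvátal & Cook (2001), and such inequalities are known as *local cuts*. We know of no earlier worst-case analysis of all of them together for the MGRP or the asymmetric TSP.

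Section 2 defines the relaxations. Section 3 shows that no fixed $r$ gives a ratio below $3/2$, even on planar directed graphs with two required components and costs 1 and 2. Section 4 shows that $3/2$ is exact for directed instances with two required components. In Section 5 we prove that it is also the exact limit for any fixed number $p\ge2$ of components, provided that the graph is directed and its required arcs are balanced. Without the balance assumption we obtain the upper bound $5/2$. Section 6 deals with other Routing Problems.

## 2 Problem definition and notation

Let $G=(V,E,A)$ be a strongly connected mixed graph with costs $c_e\ge0$. Parallel links are allowed. As in CRS, all vertices and all edges are required, and $A_R\subseteq A$ is the set of required arcs. The vertex sets of the $p$ connected components of $(V,E,A_R)$ are the *R-sets*. We write $x^R$ for the incidence vector of the required links, $A^+(S)$ for the set of arcs leaving $S$, and $c(x)=\sum_e c_ex_e$.

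A *tour* is the incidence vector of a feasible closed walk. A vector $x$ is a *semitour* if $x+x^R$ is a tour, and MGRP$(G)$ is the convex hull of the semitours. The cost of an optimal tour is $z^*(G)$.

Let $\mathcal B$ be a partition of $V$. The instance $G/\mathcal B$ is obtained by shrinking each class to a required node and deleting the links inside the classes. All other links are kept, with their required or non-required status. Every semitour of $G$ restricts to a semitour of $G/\mathcal B$. Hence an inequality valid for MGRP$(G/\mathcal B)$, completed with zero coefficients, is valid for MGRP$(G)$. We say that it is *lifted from* $\mathcal B$, and that it has *order at most* $r$ if $|\mathcal B|\le r$. For $r\ge2$ we define

$$P_r(G)=\{x\ge0:\ x\text{ satisfies all the inequalities of order at most }r\},$$

$$z_r(G)=c(x^R)+\min\{c(x):x\in P_r(G)\}.$$

The connectivity, balanced-set and R-odd cut inequalities have order at most 2. We denote by $z_{LP}(G)$ the bound on the cost of a tour that they give together with $x\ge0$. This is the bound computed by the cutting-plane algorithm of CRS, and

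$$z_{LP}(G)\le z_2(G)\le z_3(G)\le\dots\le z^*(G).$$

**Note:** A configuration inequality of CRS is lifted from a partition whose classes induce strongly connected subgraphs. We allow arbitrary classes, which makes our lower bound stronger. The difference disappears when a non-required arc joins every ordered pair of vertices. In that case, Theorem 3 of CRS, applied to $G/\mathcal B$, shows that $P_r(G)$ is described by the trivial inequalities, the system equations and the configuration inequalities with at most $r$ classes. Adding such arcs at shortest path cost does not change $z^*(G)$.

An instance is *directed* if $E=\emptyset$. A *circulation* is a vector on $A$, of any sign, with equal inflow and outflow at every vertex. The tours of a directed instance are the integer circulations $f\ge x^R$ whose support connects $V$. The balanced-set inequalities then state that $x+x^R$ is a circulation.

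A directed instance is *R-balanced* if $x^R$ is a circulation. Its semitours are the nonnegative integer circulations whose support, together with $A_R$, connects $V$. If $G$ is R-balanced, so is $G/\mathcal B$.

## 3 The lower bound

Let $n\ge6$ be even. The graph $G_n$ has vertex set $\mathbb Z_n$ and, for each $i\in\mathbb Z_n$,

- a required arc $a_i=(i,i+2)$ of cost 2;
- a non-required arc $b_i=(i,i+1)$ of cost 1.

The underlying graph is an antiprism, so it is planar. The R-sets are the even vertices and the odd vertices. Each of them induces a circuit, and $G_n$ is R-balanced. Let $\chi$ be the incidence vector of the circuit $b_0,b_1,\dots,b_{n-1}$.

The cost of any circuit is a positive multiple of $n$. The vector $0$ is not a semitour, whereas $\chi$ is. Since $c(x^R)=2n$,

$$z^*(G_n)=3n.$$

**Theorem 1** *(a) For $2\le r\le n$, the vector $\frac rn\chi$ belongs to $P_r(G_n)$. Hence $z_r(G_n)\le 2n+r$. Equality holds if $r$ is an even divisor of $n$.*

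*(b) The vector $\frac2n\chi$ satisfies every inequality lifted from a partition in which some class with two or more vertices induces a strongly connected subgraph.*

*(c) The vector $\frac2n\chi$ satisfies every inequality valid for the semitours of the undirected General Routing Problem on the graph underlying $G_n$.*

**Proof:** Let $\alpha x\ge\beta$ be lifted from $\mathcal B$. A closed walk can be added to a semitour any number of times, so $\alpha\chi\ge0$. We may therefore assume $\beta>0$. Then $0$ is not a semitour of $G_n/\mathcal B$, and so no class meets both R-sets. It follows that no arc $b_i$ is deleted, and that every circuit of $G_n/\mathcal B$ formed by such arcs is a semitour. Consequently, if $\chi$ splits into $k$ circuits of $G_n/\mathcal B$, then

$$\alpha\chi\ge k\beta. \tag{1}$$

(a) If $|\mathcal B|\le r$, a circuit of $G_n/\mathcal B$ has at most $r$ arcs. Thus $k\ge n/r$, and (1) gives the first assertion.

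Now let $r$ be an even divisor of $n$, and let $\mathcal B$ consist of the residue classes modulo $r$. The vector $0$ is not a semitour of $G_n/\mathcal B$, and every circuit of this graph costs a positive multiple of $r$. Hence $c(x)\ge r$ on $P_r(G_n)$.

(b) The class in question lies in one R-set. Since that R-set induces a circuit, the class is the whole R-set. Then $\chi$ splits into $n/2$ circuits through the corresponding node, and (1) applies with $k=n/2$.

(c) Two copies of any $b_i$ form an undirected semitour, and $\frac2n\chi$ is the average of these $n$ semitours. ♦

The configurations of the PB and PB$_{02}$ inequalities, and those of the inequalities inherited from the GATSP (CRS, Theorem 14), all have a class consisting of whole R-sets. By (b), these families leave the bound at $z_{LP}(G_n)=2n+2$. So does every inequality that the two lifting theorems of CRS can produce from a configuration graph with fewer than $n$ nodes.

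On the semitour cost $c(x)$, the loss is unbounded: the optimum is $n$ and the bound is at most $r$. We next identify the missing facet.

**Theorem 2** *The inequality*

$$x_{a_{n-2}}+x_{a_{n-1}}+x_{b_{n-1}}\ge1 \tag{2}$$

*is facet-inducing for MGRP$(G_n)$. No equivalent inequality has order less than $n$.*

**Proof:** An arc $(i,j)$ with $0\le i,j<n$ costs $j-i$, except for the three arcs in (2), which cost $j-i+n$. Hence, on circulations, (2) is the valid inequality $c(x)\ge n$. By Theorem 1(a), it is violated by a point of $P_{n-1}(G_n)$.

The circulations of $G_n$ form a space of dimension $n+1$. Inequality (2) is tight at $\chi$ and at the $n$ semitours obtained from $\chi$ by replacing $b_i,b_{i+1}$ with $a_i$. These $n+1$ vectors are affinely independent, and the semitour $2\chi$ is not tight. ♦

**Note:** The conclusions $z^*=3n$ and $z_r\le2n+r$ hold for any number $p\ge2$ of R-sets. Add $p-2$ required vertices, each joined to vertex $0$ by two opposite non-required arcs of cost zero, and let $\omega$ be the incidence vector of the new arcs. If $\alpha\omega<\beta$, then no class contains both an even and an odd vertex, and $\omega$ plus any circuit of arcs $b_i$ is a semitour of the shrunk graph. Thus (1) holds with $\beta-\alpha\omega$ in place of $\beta$, and $\omega+\frac rn\chi$ lies in $P_r$. Both conclusions also survive the addition of non-required arcs at shortest path cost, to which we give the value zero.

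## 4 Directed instances with two R-sets

For these instances the basic relaxation already has ratio $3/2$. By Theorem 1, inequalities of bounded order therefore give no worst-case improvement at all.

**Theorem 3** *If $G$ is directed and has two R-sets, then $z^*(G)\le\frac32z_{LP}(G)$.*

**Proof:** Let $x$ attain $z_{LP}(G)$ and put $w=x+x^R$. Let $f\ge x^R$ be a circulation of minimum cost, which can be taken to be integer. Then $c(f)\le c(w)$.

If $f$ uses an arc between the R-sets $V_1$ and $V_2$, it is a tour and we are done. Otherwise $f=f^1+f^2$, where $f^i$ is a closed walk through all of $V_i$. Assume that $c(f^1)\le c(f)/2$.

Write $w-f=\sum_j\lambda_jZ_j$, where $\lambda_j>0$ and each $Z_j$ is a $\{0,\pm1\}$ circulation on a simple cycle whose signs agree with those of $w-f$. By integrality $f+Z_j\ge x^R$, so $c(Z_j)\ge0$.

Let $k_j$ be the number of arcs of $A^+(V_1)$ in $Z_j$. All of them have sign $+1$, and the connectivity inequality gives $\sum_j\lambda_jk_j\ge1$. Hence some cycle $Z$ has $k\ge1$ such arcs and satisfies

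$$c(Z)/k\le c(w)-c(f).$$

Cut $Z$ at the tails of these $k$ arcs. One of the resulting signed paths, say $Q$ from $u\in V_1$ to $v\in V_1$, costs at most $c(Z)/k$. Let $Q'$ be a directed path from $v$ to $u$ in the support of $f^1$, empty if $u=v$. Then $f+Q+Q'$ is an integer circulation, it is at least $x^R$, and it uses an arc leaving $V_1$. It is therefore a tour, and it costs at most $c(w)+c(f)/2$. ♦

## 5 Directed instances with $p$ R-sets

Theorem 3 fails for large $p$. Instances with no required arcs are R-balanced, and they include those of Charikar, Goemans & Karloff (2006), on which $z^*/z_{LP}$ tends to 2. We show that, on R-balanced instances, inequalities whose order does not depend on $|V|$ bring the ratio back arbitrarily close to $3/2$.

**Theorem 4** *For every $p$ and every $0<\varepsilon<1$ there is an integer $r=r(p,\varepsilon)$ such that every R-balanced directed instance $G$ with at most $p$ R-sets satisfies*

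$$(1-\varepsilon)\,z^*(G)\ \le\ z_r(G)+\tfrac12c(x^R)\ \le\ \tfrac32\,z_r(G).$$

Shrinking can make a route cheaper in two ways. It allows free steps against the direction of the required arcs, and it shortens distances. The first effect is treated in 5.1 and accounts for the term $\frac12c(x^R)$. In 5.2 we show that the second can be made negligible.

The theorem is trivial if there is one R-set or if $z^*(G)=0$. By taking the largest of finitely many values of $r$, we may assume that there are exactly $p\ge2$ R-sets. Scale the costs so that $z^*(G)=1$ and put

$$D=c(x^R),\qquad \kappa=1-D,\qquad \delta=\frac{\varepsilon}{7p^2},\qquad \theta=\kappa-\frac D2-2p^2\delta .$$

Thus $\kappa$ is the cost of an optimal semitour. Let $d(u,v)$ be the cost of a shortest path from $u$ to $v$. Since an optimal tour visits every vertex, $d(u,v)\le1$.

### 5.1 Steps against the required arcs

In each R-set with more than one vertex, take an Euler tour of the required arcs and delete one arc. Follow the resulting trail, and delete the next arc whenever keeping it would make the current part cost more than $\delta$. An isolated required vertex counts as a trail with no arcs. We obtain at most $p+1/\delta$ trails, called *pieces*. Each costs at most $\delta$, and together they cover $V$.

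Write the pieces one after another on a line. A *position* is an occurrence of a vertex on this line. An *interval* $I$ is the part of a piece between two positions $I^-\le I^+$. It is *trivial* if $I^-=I^+$. We write $I\preceq J$ if $I^+\le J^-$.

A *ring* is a cyclic sequence $(I_1,\dots,I_k)$, $2\le k\le p$, of intervals lying in different R-sets. Its $j$-th *leg* is a shortest path from $I_j^-$ to $I_{j+1}^+$, where $I_{k+1}=I_1$. The legs would form a closed walk if the intervals could be traversed backwards.

A *sketch* is a list of at most $p-1$ rings that links all the R-sets, meaning that the rings form a connected hypergraph on them. Its cost is the total cost of its legs. A sketch has at most $p^2$ intervals.

We need the following theorem on unions of intervals.

**Lemma 1 (Alon, 1998)** *Consider a finite family of nonempty subsets of the real line, each a union of at most $s$ closed intervals. If no $\nu+1$ members are pairwise disjoint, then some set of at most $2s^2\nu$ points meets every member.*

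**Lemma 2** *There is a set $T$ of arcs of the pieces, of size bounded in terms of $p$ and $\delta$, such that every sketch of cost less than $\theta$ has an interval containing an arc of $T$.*

**Proof:** Call a sketch *cheap* if it costs less than $\theta$. A *slot* is a pair formed by the number of a ring and the number of an interval within that ring. The *type* of a sketch records the number and lengths of its rings and, for each slot:

- the piece containing the interval;
- whether the interval is trivial;
- the integer $\lfloor\gamma/\delta\rfloor$, where $\gamma$ is the cost of the leg that starts there.

The number of types is bounded in terms of $p$ and $\delta$.

We claim that there is no list of $p^2$ cheap sketches of one type in which no arc belongs to intervals of two members. Repetitions are allowed in the list, so the claim implies that every cheap sketch has a nontrivial interval. It also bounds the number of pairwise arc-disjoint cheap sketches. Number the arcs consecutively along the line, apply Lemma 1 with $s=p^2$, and round the resulting points down to integers. This gives $T$.

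To prove the claim, suppose that such a list exists. We build a semitour of cost less than $\kappa$ in three steps. Notice first that the $p^2$ intervals in any one slot lie in one piece and can be sorted by $\preceq$. Indeed, they are either all trivial, or nontrivial and pairwise arc-disjoint.

(a) *Colouring the R-sets.* All the sketches define the same hypergraph. Give one R-set one of two colours. While some R-set is uncoloured, take a ring that meets both a coloured and an uncoloured R-set. Give its uncoloured R-sets the colour opposite to that of one of its coloured R-sets. At the end, discard the rings that were not used.

The remaining rings link all the R-sets, and each meets both colours. Call *black* a colour whose required arcs cost at most $D/2$. Renumber each ring cyclically, in the same way in all the sketches, so that its first slot is black.

(b) *Separating the rings.* We use the moving-knife rule of fair division. For each ring, list the $p^2$ sketches in the order of their intervals in its first slot. Select the ring for which the $p$-th interval of the list ends earliest on the line. Assign to it the first $p$ sketches of its list. Delete the first $p$ entries from the lists of the rings not yet selected, and repeat.

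There are fewer than $p$ rings, so each receives $p$ sketches. The *span* of a ring is the smallest interval containing the first-slot intervals of the sketches assigned to it. By the selection rule, each span ends no later than the next one starts. Hence the spans are pairwise arc-disjoint.

(c) *Joining the legs.* Consider a ring with $k$ slots. Choose different members $Z_1,\dots,Z_k$ among the sketches assigned to it, as follows. For $j=1,\dots,k-1$, let $Z_j$ be the one not yet chosen whose interval in slot $j+1$ comes first. Let $Z_k$ be any remaining one. Then

$$I_{j+1}(Z_j)\preceq I_{j+1}(Z_{j+1}),\qquad j=1,\dots,k-1 .$$

So the end of leg $j$ of $Z_j$ can be joined to the start of leg $j+1$ of $Z_{j+1}$ by moving forward along a piece. This produces a walk $W$ that visits every R-set of the ring. It goes from a position $u$ to a position $v$, both in the span.

If $v\le u$, add to $W$ the arcs of the piece from $v$ to $u$. If $u<v$, subtract from $W$ the arcs of the piece from $u$ to $v$. In both cases we obtain an integer circulation. Its cost exceeds that of the same ring in any fixed member of the list by at most $2k\delta$.

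Add up these circulations, together with one copy of every required arc of the black R-sets. The subtracted arcs are black, and none is subtracted twice, because the spans are arc-disjoint. The sum is therefore a nonnegative integer circulation containing all the walks $W$. It is a semitour, and it costs less than $\theta+2p^2\delta+D/2=\kappa$. This contradiction proves the claim. ♦

### 5.2 Shrinking without losing distances

We now want a partition with few classes that nearly preserves the distances from some given vertices, at almost no extra cost for a given circulation. Questions of this kind arise for flow sparsifiers. Chen & Tan (2023) showed that, in general graphs, contraction to a bounded number of nodes cannot achieve arbitrary accuracy, even with six terminals. As in their work, we represent the vertices by distance vectors and round them at random thresholds. What makes a positive result possible here is that these vectors lie on a short curve, the image of a tour.

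We write $|\cdot|$ for the Euclidean norm and $B(y,h)$ for a closed ball. An *$h$-net* of a set $X$ is a subset $Y$ whose points are more than $h$ apart and such that every point of $X$ is within distance $h$ of $Y$. The next statement is one half of the analyst's traveling salesman theorem. The form with nets is that of Schul (2007, Theorem 1.1).

**Lemma 3 (Jones, 1990; Okikiolu, 1992)** *Let $X$ be a subset of a curve $\Gamma\subset\mathbb R^m$ of length $L$. Take nested $h$-nets $Y_h$ of $X$ for $h=1,\frac12,\frac14,\dots$ For $y\in Y_h$, let $\beta(y,h)$ be the infimum of the numbers $\beta$ such that $\Gamma\cap B(y,10h)$ lies within distance $\beta h$ of some line. Then*

$$\sum_h\sum_{y\in Y_h}\beta(y,h)^2\,h\le C_mL,$$

*where $C_m$ depends only on $m$.*

For $z\in\mathbb R^m$ put $z_0=0$ and $\ell(z)=\max\{z_0,z_1,\dots,z_m\}$.

**Lemma 4** *For every $m$ and $\delta$ there is a number $M(m,\delta)$ with the following property. Let $G$ be directed with $z^*(G)\le1$, let $s_1,\dots,s_m\in V$, and let $x\ge0$ be a circulation with $c(x)\le1$. Then some map $\pi:V\to\mathbb R^m$ with at most $M(m,\delta)$ values satisfies*

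$$|\pi_t(v)-d(s_t,v)|\le\delta\qquad\text{for all } v\in V,\ t=1,\dots,m, \tag{3}$$

$$\sum_{e=(u,v)\in A}x_e\,\ell\big(\pi(v)-\pi(u)\big)\le c(x)+\delta. \tag{4}$$

**Proof:** The constants in $O(\cdot)$ depend only on $m$. Let $\eta\le1/16$ be a power of 2, to be fixed at the end.

Put $\Phi(v)=(d(s_1,v),\dots,d(s_m,v))$ and $X=\Phi(V)$. Every arc $e=(u,v)$ satisfies

$$\ell\big(\Phi(v)-\Phi(u)\big)\le c_e. \tag{5}$$

Let $\lambda_e=|\Phi(v)-\Phi(u)|$. Along a nonnegative circulation $f$, the total increase of each coordinate equals its total decrease. Hence (5) gives $\sum_e f_e\lambda_e\le2m\,c(f)$. Applying this to $x$ and to an optimal tour, we see that $\sum_e x_e\lambda_e\le2m$ and that $X$ lies on a closed polygon $\Gamma$ of length at most $2m$.

(a) *Choice of a scale.* Take nested nets as in Lemma 3. Call $y\in Y_h$ *flat* if $X\cap B(y,10h)$ lies within distance $\eta h$ of a line. Let $N(h)$ be the number of points of $Y_h$ that are not flat. By Lemma 3, $\sum_h hN(h)=O(\eta^{-2})$.

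Let $\mu(h)$ be the sum of $x_e\lambda_e$ over the arcs with $\eta h<\lambda_e\le h/\eta$. These ranges are disjoint for the scales $h=\eta^{2i}$, $i=1,\dots,\eta^{-4}$. Hence one of these scales satisfies

$$hN(h)+\mu(h)=O(\eta^2). \tag{6}$$

Fix it and write $Y=Y_h$. The points of $Y$ lie on $\Gamma$ and are more than $h$ apart, so $|Y|\le2m/h$.

(b) *Collapsing small balls.* The *hub* of $y\in Y$ is the ball $B(y,3\eta h)$. Let $U_t$ be the projection on the $t$-th axis of the union of all the hubs and of the balls $B(y,h)$ with $y$ not flat. Its measure is at most $6\eta h|Y|+2hN(h)=O(\eta)$. Define $g:\mathbb R^m\to\mathbb R^m$ by

$$g_t(z)=z_t-\text{measure}\big(U_t\cap(-\infty,z_t]\big).$$

Each $g_t$ is a nondecreasing 1-Lipschitz function of $z_t$. Thus $g$ is 1-Lipschitz, it moves every point by $O(\eta)$, and

$$\ell\big(g(z')-g(z)\big)\le\ell(z'-z). \tag{7}$$

Moreover, $g$ is constant on each hub, and on $B(y,h)$ when $y$ is not flat.

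(c) *The points between the hubs.* Two points of $X$ are *neighbours* if their distance is at most $\eta h$. Consider the connected components of this relation on the points of $X$ outside the hubs. A component $K$ is *thin* if some $z\in K$ is within distance $h$ of a flat point $y\in Y$. A hub is *adjacent* to $K$ if it contains a neighbour of a point of $K$. We claim that a thin component lies in $B(z,3h)$ and has at most two adjacent hubs.

Let $\sigma$ be the coordinate of the orthogonal projection onto the line that makes $y$ flat. For $w,w'\in X\cap B(y,10h)$,

$$|\sigma(w)-\sigma(w')|\le|w-w'|\le|\sigma(w)-\sigma(w')|+2\eta h. \tag{8}$$

Let $\Pi=\sigma(Y\cap B(y,10h))$. If $w\in K\cap B(y,9h)$, the distance from $\sigma(w)$ to $\Pi$ is at most $h$, because $Y$ is a net. By (8), this distance is greater than $\eta h$, because $w$ is in no hub. Let $(a,b)$ be the component of $\mathbb R\setminus\Pi$ containing $\sigma(z)$. If one of its ends is infinite, the intervals at that end are omitted below.

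Follow a path of neighbours in $K$ starting at $z$. While it remains in $B(y,9h)$, its projection cannot cross $\Pi$, and so it stays in $(a,a+h]\cup[b-h,b)$. If the projection meets both parts, then $b-a\le2h+\eta h$. In every case it stays within $2h+\eta h$ of $\sigma(z)$. By (8), the path stays in $B(z,3h)$, so its next point is again in $B(y,9h)$. By induction, $K\subset B(z,3h)$ and $\sigma(K)\subset(a,b)$.

The centre of an adjacent hub is within $4\eta h$ of $K$. Its projection belongs to $\Pi$, and hence to $[a-4\eta h,a]$ or to $[b,b+4\eta h]$. By (8), two centres projecting into the same one of these intervals would be at distance at most $6\eta h<h$. This proves the claim.

(d) *Rounding.* We define random functions $\hat g:X\to g(Y)$ and $\psi:X\to\mathbb R$. Outside the thin components put $\hat g=g$ and $\psi=0$. These values of $\hat g$ lie in $g(Y)$, because each such point is in a hub or within distance $h$ of a net point that is not flat.

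For a thin component $K$, let $P$ and $Q$ be the images under $g$ of its adjacent hubs. Take $P=Q$ if there is only one, and $P=Q=g(y)$ if there is none. If $P=Q$, put $\hat g=P$ and $\psi=0$ on $K$.

Otherwise let $\Delta=Q-P$. Let $i,j\in\{0,\dots,m\}$ be indices of a largest and a smallest coordinate of $\Delta$, respectively, and put $\tau(z)=z_i-z_j$. Then $\tau(\Delta)>0$. Choose $\xi$ uniformly in $(\tau(P),\tau(Q))$ and, for $w\in K$, set

$$\hat g(w)=\begin{cases}P&\text{if }\tau(g(w))<\xi,\\ Q&\text{otherwise,}\end{cases}\qquad\qquad \psi(w)=\hat g_j(w)-g_j(w).$$

These two formulas also hold on the adjacent hubs, where they give $\hat g=g$ and $\psi=0$. By (c), both $\hat g-g$ and $\psi$ are $O(h)$ throughout $X$.

For $w,w'\in X$ let

$$\Lambda(w,w')=\ell\big(\hat g(w')-\hat g(w)\big)-\psi(w')+\psi(w),\qquad \zeta=g(w')-g(w).$$

We always have $\Lambda(w,w')\le\ell(\zeta)+O(h)$. For neighbours we claim that

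$$\mathbb E\,\Lambda(w,w')\le\ell(\zeta). \tag{9}$$

This is clear if neither point is in a thin component. Otherwise both lie in the union of one thin component and its adjacent hubs. If $P=Q$, then $\Lambda=0$.

If $P\ne Q$, the vector $q=\hat g(w')-\hat g(w)$ is $0$, $\Delta$ or $-\Delta$, and $\Lambda=\zeta_j+\ell(q)-q_j$. The difference $\ell(q)-q_j$ equals $\tau(\Delta)$ if $q=\Delta$, and it is zero in the other two cases. The event $q=\Delta$ has probability at most $\max\{0,\tau(\zeta)\}/\tau(\Delta)$. Therefore $\mathbb E\,\Lambda\le\max\{\zeta_j,\zeta_i\}\le\ell(\zeta)$, which proves (9).

Finally, let $\pi=\hat g\circ\Phi$ and add the terms $x_e\Lambda(\Phi(u),\Phi(v))$ over all arcs $e=(u,v)$. The values of $\psi$ cancel, since $x$ is a circulation. By (5), (7) and (9), the expected left-hand side of (4) is at most

$$c(x)+O(h)\sum_{e:\ \lambda_e>\eta h}x_e .$$

Separating the arcs with $\lambda_e\le h/\eta$ from the rest and using (6), we get

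$$h\sum_{e:\ \lambda_e>\eta h}x_e\le\frac{\mu(h)}{\eta}+2m\eta=O(\eta).$$

Also $|\pi-\Phi|=O(\eta)$. If $\eta$ is small enough in terms of $m$ and $\delta$, some outcome satisfies (3) and (4). The number of values of $\pi$ is at most $2m/h$, and $h\ge\eta^{2\eta^{-4}}$. ♦

### 5.3 The upper bound

**Proof of Theorem 4:** Delete from the pieces the set $T$ of Lemma 2. This leaves intervals $S_1,\dots,S_m$ covering $V$, where $m$ is bounded in terms of $p$ and $\delta$. Every sketch formed with these intervals costs at least $\theta$. Let $r\ge2$ be an integer that is at least $m\,M(m,\delta)$ for all the possible values of $m$.

Let $x$ attain $z_r(G)$. It is a nonnegative circulation with $c(x)\le1$. Apply Lemma 4 with $s_t=S_t^-$. For each vertex $v$, choose an index $t(v)$ such that $v$ occurs in $S_{t(v)}$. Let $\mathcal B$ be the partition of $V$ according to the pair $(\pi(v),t(v))$. It has at most $r$ classes, each inside one R-set. Define

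$$\alpha_e=\ell\big(\pi(v)-\pi(u)\big)\ge0\qquad\text{for } e=(u,v).$$

These coefficients vanish inside the classes. We show that every semitour $y$ of $G/\mathcal B$ satisfies

$$\alpha y\ge\theta-4p^2\delta. \tag{10}$$

Decompose $y$ into circuits. Select at most $p-1$ of them, each meeting two or more R-sets, that link all the R-sets. On a selected circuit, choose one class from each R-set that it meets. Let $v_1,\dots,v_k$ be vertices of these classes in cyclic order, and let $t_j=t(v_j)$. By (3), the part of the circuit from the class of $v_j$ to that of $v_{j+1}$ has $\alpha$-length at least

$$\pi_{t_j}(v_{j+1})-\pi_{t_j}(v_j)\ \ge\ d(S_{t_j}^-,v_{j+1})-d(S_{t_j}^-,v_j)-2\delta\ \ge\ d(S_{t_j}^-,S_{t_{j+1}}^+)-4\delta .$$

The last step uses that each interval costs at most $\delta$. The rings $(S_{t_1},\dots,S_{t_k})$ of the selected circuits form a sketch, which costs at least $\theta$. Summing gives (10).

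Thus (10) is an inequality of order at most $r$, and $x$ satisfies it. By (4),

$$c(x)+\delta\ \ge\ \alpha x\ \ge\ \kappa-D/2-6p^2\delta .$$

Adding $D$ gives $z_r(G)+D/2\ge1-7p^2\delta=1-\varepsilon$. The second inequality of the theorem follows from $D\le z_r(G)$. ♦

Let $\rho(p,r)$ be the supremum of $z^*(G)/z_r(G)$ over the R-balanced directed instances with $p$ R-sets and $z^*(G)>0$. Theorem 4, Theorem 1 and the Note in Section 3 give our main result.

**Theorem 5** *For every $p\ge2$, we have $\rho(p,r)\ge\frac32$ for all $r\ge2$, and $\lim_{r\to\infty}\rho(p,r)=\frac32$.*

**Note:** The loss is caused by the asymmetry of the distances. If $G$ is R-balanced and $d$ is symmetric, a ring becomes a closed walk at an extra cost of at most $\delta$ per interval. Every sketch then costs at least $\kappa-p^2\delta$. The proof above, with $T=\emptyset$ and this value in place of $\theta$, gives $(1-\varepsilon)z^*(G)\le z_r(G)$.

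## 6 Relationship with other Routing Problems

**Directed RPP and Directed GRP:**

The graphs $G_n$ are instances of the Directed Rural Postman Problem, so Theorems 1 and 2 apply to it. When the required arcs are not balanced, Theorem 4 still gives a ratio that does not depend on $p$.

**Theorem 6** *Let $r=r(p,\varepsilon)$ be as in Theorem 4. Every directed instance $G$ with at most $p$ R-sets satisfies $(1-\varepsilon)z^*(G)\le\frac52z_r(G)$.*

**Proof:** Let $f\ge x^R$ be an integer circulation of minimum cost, so that $c(f)\le z_r(G)$. Form an instance $G'$ on $V$ that has all the arcs of $G$ as non-required arcs, plus $f_e$ required copies of each arc $e$. It is R-balanced, it has at most $p$ R-sets, and $z^*(G)\le z^*(G')$.

For any partition $\mathcal B$, a tour of $G/\mathcal B$, placed on the non-required arcs, is a semitour of $G'/\mathcal B$. Hence, if $x\in P_r(G)$, the vector $x+x^R$ placed on those arcs belongs to $P_r(G')$. Thus $z_r(G')\le c(f)+z_r(G)$. By Theorem 4,

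$$(1-\varepsilon)z^*(G')\le z_r(G)+\tfrac32c(f)\le\tfrac52z_r(G).\qquad ♦$$

**Asymmetric TSP:**

The GATSP is the directed case with no required arcs. Its inequalities of order at most $r$ are the local cuts on at most $r$ nodes, and they include the subtour elimination constraints. The lower bound holds here too, even when the degree equations of the Asymmetric TSP are imposed.

**Theorem 7** *Let $r\ge2$, and let $n\ge4r^2$ be even and not divisible by 3. There are costs on the complete digraph $K_n$, satisfying the triangle inequality, for which the optimal tour costs $3n$, while some point of $P_r(K_n)$ satisfies the degree equations and costs $2n+2r$.*

**Proof:** For different $i,j\in\mathbb Z_n$, let $c_{ij}$ be the least integer that is at least 2 and congruent to $j-i$ modulo $n$. The triangle inequality holds. Let $F$ and $H$ be the incidence vectors of the arcs $(i,i+2)$ and of the arcs $(i,i+3)$, respectively.

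The cost of a tour is a multiple of $n$ and is at least $2n$. It could equal $2n$ only if all its arcs were in $F$, which is not connected. Hence the Hamiltonian circuit $H$, of cost $3n$, is optimal.

Put $\lambda=2r/n$ and $x=(1-\lambda)F+\lambda H$. This vector satisfies the degree equations and costs $2n+2r$. Let $\alpha x\ge\beta$ be an inequality lifted from a partition $\mathcal B$ with $|\mathcal B|\le r$. Since $H$ satisfies it, we may assume that $\Delta=\beta-\alpha F>0$. Then no class contains both parities. In $K_n/\mathcal B$ the support of $F$ has two components, and each of the $n$ arcs of $H$ joins them.

Decompose $H-F$, in $K_n/\mathcal B$, into $\{0,\pm1\}$ circulations on arc-disjoint simple cycles. At least $n/r$ of them contain an arc of $H$. In the same graph, fix a spanning tree of the support of $H$ and a maximal forest of the support of $F$. Together they have fewer than $2r$ arcs. So at least $n/r-2r\ge1/\lambda$ of these cycles avoid both.

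For each such cycle $Z$, the vector $F+Z$ is a tour of $K_n/\mathcal B$, and therefore $\alpha Z\ge\Delta$. Subtracting all these cycles from $H$ also leaves a tour, since the spanning tree is kept. Hence $\alpha H-\beta\ge\Delta/\lambda$, and

$$\alpha x-\beta\ge-(1-\lambda)\Delta+\Delta\ge0.\qquad ♦$$

## 7 Conclusions

We have measured what shrinking and lifting can achieve for the MGRP in the worst case. No collection of configurations with $o(n)$ classes guarantees a ratio better than $3/2$. On the planar instances $G_n$, none of the families described by CRS improves the basic bound. For directed instances with two R-sets, and for R-balanced directed instances with any fixed number $p\ge2$ of R-sets, $3/2$ is exactly the limit of the inequalities of bounded order.

We have not determined the limit for unbalanced directed instances with three or more R-sets, where it lies between $3/2$ and $5/2$. Our upper bounds do not cover graphs with required edges. The value $r(p,\varepsilon)$ given by the proof is very large and is not meant for computation.

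A better worst-case bound needs inequalities of unbounded order. These need not be complicated. Inequality (2) only says that a semitour must use an arc from a set that meets every circuit joining two R-sets. Inequalities of this kind seem a natural next addition to cutting-plane algorithms for the MGRP.
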